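# Stability of the Solution Selected by Extragradient Methods for Monotone Variational Inequalities and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity relaxed-extragradient method of Ceng and Yao converges weakly to a common solution of a monotone Lipschitz variational inequality and a nonexpansive fixed point problem in a Hilbert space. We determine how far perturbations of total size $\delta$, in the starting point or in the iterates, can move this solution. For each fixed problem the displacement tends to zero in norm with $\delta$. For Korpelevich's method with a constant step below the reciprocal of the Lipschitz constant, the dimension-free worst-case displacement has exact order $R/\sqrt{\log(R/\delta)}$, where $R\ge2\delta$ bounds the initial distance to a solution. With a fixed point mapping present, no estimate that vanishes with $\delta$ holds for all problems. Indeed, for every choice of step, relaxation and averaging parameters admitted by Ceng and Yao, and every $\delta>0$, there is a problem in $\mathbb R^4$ in which a viscosity of total weight at most $\delta$ moves the limit by at least an amount independent of $\delta$.

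## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. The mapping $A:C\to H$ is monotone and $k$-Lipschitz, and $S:C\to C$ is nonexpansive with fixed point set $F(S)$. Put
$$VI(C,A)=\{u\in C:\langle Au,v-u\rangle\ge0\ \ \forall v\in C\},\qquad \Gamma=F(S)\cap VI(C,A).$$
By a *problem* we mean a quadruple $(H,C,A,S)$ with $\Gamma\ne\emptyset$.

Korpelevich's extragradient method [11] is
$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n),\qquad 0<\lambda<1/k. \tag{1.1}$$
It converges weakly to a point of $VI(C,A)$; see [5]. Following work of Takahashi and Toyoda [15], Nadezhkina and Takahashi [14] combined it with an averaged step of $S$ in order to reach $\Gamma$. Ceng and Yao added implicit terms and a viscosity term, and obtained the following result.

**THEOREM 1.1** [4, Theorem 3.1]. *Let $f:C\to C$ be a contraction, let $\lambda_n,\mu_n\in(0,1]$ and $\alpha_n,\beta_n\in[0,1]$, and suppose that*
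$$\lambda_n\in[a,b]\subset(0,1/k),\quad \mu_n\to1,\quad \textstyle\sum\alpha_n<\infty,\quad \inf\beta_n>0,\quad \sup(\alpha_n+\beta_n)<1 .$$
*For any $x_0\in C$, the iteration*
$$\begin{cases}y_n=P_C(x_n-\lambda_n\mu_nAx_n-\lambda_n(1-\mu_n)Ay_n),\\ t_n=P_C(x_n-\lambda_nAy_n-\lambda_n(1-\mu_n)At_n),\\ x_{n+1}=(1-\alpha_n-\beta_n)x_n+\alpha_nf(t_n)+\beta_nSt_n\end{cases} \tag{1.2}$$
*has a weak limit in $\Gamma$.*

The method of [14] is the case $\mu_n\equiv1$, $\alpha_n\equiv0$.

A viscosity term is meant to influence which solution is reached. Theorem 1.1 leaves open how much influence a summable one has, and even whether the limit is continuous in $x_0$. For an iteration of nonexpansive mappings, a perturbation of size $\delta$ moves the limit by at most $\delta$. An extragradient step, however, can increase distances, and the limit is reached after infinitely many steps.

Earlier stability results do not answer this question. Dong, Gibali, Jiang and Tang [6] show that convergence to *some* solution survives summable errors. Boob and Guzmán [2] use near-nonexpansiveness of the step, with an error that accumulates over the iterations. For convex-concave problems on a set of diameter $D$, Zhang, Yang, Karbasi and He [16] bound the squared deviation of the averaged output after $O(1/\varepsilon)$ steps by $O(\min\{\delta^2e^{1/\varepsilon},\,\delta^2+\varepsilon^{-2},\,D^2\})$. This bound does not tend to zero with $\delta$ uniformly in the number of steps.

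We prove three results. In each, $R$ bounds the distance from $x_0$ to a solution.

1. For each fixed problem, the weak limit in Theorem 1.1 is norm-continuous in $x_0$ and in $\{\alpha_n\}\in\ell^1$ (Theorems 3.1 and 4.1).
2. For (1.1), perturbations of total size $\delta\le R/2$ move every iterate, and the limit, by at most $K R/\sqrt{\log(R/\delta)}$, with $K$ depending only on $\lambda k$. This holds for every $C$, and the order is attained by limits in $\ell^2$ (Theorem 3.2).
3. For (1.2), no modulus of continuity is common to all problems, even in $\mathbb R^4$ with $S$ an orthogonal projection. For the method of [14] with constant step and $\lambda k\le1/2$, the worst displacement caused by arbitrarily small perturbations has exact order $\lambda kR$ (Theorem 3.3).

When $C=H$ and $\{\mu_n\}\subset(0,1]$ converges, we also show that a common modulus exists exactly when $\mu_n\to0$ (Theorem 4.3).

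Several ingredients are known. The decrease of the residual used in Lemma 3.2 is due to Gorbunov, Loizou and Gidel [10] and, with constraints, to Cai, Oikonomou and Zheng [3]. Our quantity $E$ is related to the error term in the inexact proximal interpretation of (1.1) by Monteiro and Svaiter [13]. Slow rotations give the last-iterate lower bound in [9]. Attia and Koren [1] proved instability of Nesterov's method by varying the Hessian along a trajectory, and Lemma 3.3 uses the analogous device. The new points are a telescoping estimate for $E$ and the constructions in Theorems 3.2 and 3.3.

## 2. Preliminaries

From now on the parameters satisfy
$$0<a\le\lambda_n\le b<1/k,\qquad 0\le\mu_n\le1,\qquad 0<\sigma\le\beta_n\le1,$$
and $\rho=bk<1$. For $x\in C$, let $y_n(x)$ and $t_n(x)$ solve the first two equations of (1.2) with $x$ in place of $x_n$. They exist uniquely by the contraction principle. Set
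$$T_nx=(1-\beta_n)x+\beta_nSt_n(x),\qquad D_n(x)=\|x-y_n(x)\|^2+\|y_n(x)-t_n(x)\|^2 .$$
The defining equations show that $y_n$ is $2/(1-\rho)$-Lipschitz, and that $t_n$ and $T_n$ are $\Lambda$-Lipschitz with $\Lambda=3/(1-\rho)^2$.

**DEFINITION 2.1.** An *orbit* is a sequence with $x_{n+1}=T_nx_n$. A *$\delta$-perturbation* of it is a sequence $\{x_n'\}\subset C$ with
$$\|x_0'-x_0\|+\sum_{n\ge0}\delta_n\le\delta,\qquad \delta_n=\|x_{n+1}'-T_nx_n'\| .$$

Our upper estimates concern $\sup_n\|x_n-x_n'\|$. By weak lower semicontinuity of the norm, they also bound the distance between weak limits whenever these exist.

We write $N_C(x)$ for the normal cone, so that $v-P_Cv\in N_C(P_Cv)$; see [8]. We use two further standard facts. A Lipschitz mapping on a convex open subset of $\mathbb R^m$ is monotone if the symmetric part of its Jacobian is positive semidefinite almost everywhere (by mollification; see [7]). A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [12].

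**LEMMA 2.1.** *Let $a_n,c_n,\delta_n\ge0$.*

*(i) If $a_{n+1}\le(a_n^2+c_n)^{1/2}+\delta_n$ for all $n$, then $\sup a_n\le a_0+\sum\delta_n+(\sum c_n)^{1/2}$.*

*(ii) If $c_n\le a_n^2$ and $a_{n+1}\le(a_n^2-c_n)^{1/2}+\delta_n$ for all $n$, then $\sum c_n\le(a_0+\sum\delta_n)^2$.*

*Proof.* Part (i) follows by induction from $((s+p)^2+c)^{1/2}\le s+(p^2+c)^{1/2}$. In (ii), the numbers $b_n=a_n+\sum_{m\ge n}\delta_m$ satisfy $b_{n+1}^2\le b_n^2-c_n$. ∎

When discussing a single step we drop the index $n$ and absorb $\lambda_n$ into $A$. Thus $A$ becomes $\rho$-Lipschitz. The next lemma records the usual extragradient estimate (compare [4]) with an arbitrary comparison point.

**LEMMA 2.2.** *For $x,z\in C$,*
$$\|t-z\|^2\le\|x-z\|^2-D(x)+2\mu\langle Ax-Ay,t-y\rangle-2\langle Ay,y-z\rangle-2(1-\mu)\langle At,t-z\rangle . \tag{2.1}$$
*Consequently, for $z\in\Gamma$,*
$$\|T_nx-z\|^2\le\|x-z\|^2-(1-\rho)\beta_nD_n(x). \tag{2.2}$$
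*If $\|x_0-z\|\le R$ for some $z\in\Gamma$, then every $\delta$-perturbation of the orbit of $x_0$ satisfies*
$$\sum\beta_nD_n(x_n')\le(R+\delta)^2/(1-\rho). \tag{2.3}$$

*Proof.* The projections defining $t$ and $y$ give, respectively,
$$\|t-z\|^2\le\|x-z\|^2-\|x-t\|^2-2\langle Ay+(1-\mu)At,t-z\rangle,$$
$$\langle Ay,t-y\rangle\ge\langle x-y,t-y\rangle-\mu\langle Ax-Ay,t-y\rangle .$$
Together they yield (2.1). We have $2\mu\langle Ax-Ay,t-y\rangle\le\rho D(x)$. For $z\in\Gamma$, the last two inner products in (2.1) are nonnegative by monotonicity. Convexity of the squared norm now gives (2.2), and Lemma 2.1(ii) gives (2.3). ∎

## 3. Stability Theorems

We first compare steps taken from two points. Primes refer to the step from $x'$, and $D=D(x)$, $D'=D(x')$.

**LEMMA 3.1.** *Let $x,x'\in C$.*

*(i) We have $\|t-t'\|^2\le\|x-x'\|^2+11D/(1-\rho)$.*

*(ii) If $\mu=1$, put $E(x)=\langle Ax-Ay,t-y\rangle$. Then $0\le E(x)\le\rho^2D$ and*
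$$\|t-t'\|^2\le\|x-x'\|^2+2E(x)+2E(x').$$

*(iii) If $C=H$, then*
$$\|t-t'\|^2\le\|x-x'\|^2-\|(x-y)-(x'-y')\|^2+\mu^2\|(Ax-Ay)-(Ax'-Ay')\|^2 .$$

*Proof.* Put $c=(1-\mu)/(2-\mu)\le1/2$, $z=y+c(t-y)$ and $z'=y'+c(t'-y')$. Both points lie in $C$, and
$$\langle Ay,y-z'\rangle+(1-\mu)\langle At,t-z'\rangle=\langle Ay,y-y'\rangle+(1-\mu)\langle At,t-t'\rangle+c\langle Ay-At,y'-t'\rangle .$$
Add (2.1) for the pairs $(x,z')$ and $(x',z)$. Use monotonicity together with the identity
$$\|p-p'\|^2=\|p-z'\|^2+\|p'-z\|^2-\|z-z'\|^2-2\langle p-z,p'-z'\rangle$$
for $(p,p')=(t,t')$ and $(x,x')$. The result is
$$\begin{aligned}\|t-t'\|^2-\|x-x'\|^2\le{}&-D-D'+2\mu\langle Ax-Ay,t-y\rangle+2\mu\langle Ax'-Ay',t'-y'\rangle\\&+2\langle x-z,x'-z'\rangle-2\langle t-z,t'-z'\rangle+4c\sqrt{DD'} .\end{aligned}$$
Since $\|x-z\|^2\le5D/4$ and $\|t-z\|^2\le D$, the right side is at most $-(1-\rho)D'+\frac{13}2\sqrt{DD'}$. Maximizing over $D'$ proves (i).

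If $\mu=1$, then $c=0$ and the second line is at most $D+D'$. Firm nonexpansiveness of $P_C$ gives $\|t-y\|^2\le E(x)\le\|Ax-Ay\|^2$. This proves (ii).

If $C=H$, then $t$ is the image of $x-Ay$ under a resolvent of $A$. Hence $\|t-t'\|\le\|x-x'-(Ay-Ay')\|$. Expand the square, and use $\langle Ay-Ay',y-y'\rangle\ge0$ and $x-y-Ay=\mu(Ax-Ay)$, to obtain (iii). ∎

The error in (i) involves only one of the two points. This yields stability without norm convergence.

**THEOREM 3.1.** *Fix a problem and an orbit $\{x_n\}$. For every $\varepsilon>0$ there is $\delta>0$ such that each $\delta$-perturbation satisfies $\sup_n\|x_n-x_n'\|\le\varepsilon$.*

*Proof.* For $n\le N$ we have $\|x_n-x_n'\|\le\Lambda^N\delta$. Applying Lemmas 3.1(i) and 2.1(i) from index $N$ onward gives
$$\sup_n\|x_n-x_n'\|\le2\Lambda^N\delta+\Big(\frac{11}{1-\rho}\sum_{n\ge N}D_n(x_n)\Big)^{1/2}.$$
The series converges by (2.3). Choose first $N$ and then $\delta$. ∎

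To find the exact modulus for (1.1) we need two more lemmas. The first bounds the total expansion along an orbit by the square of its initial residual.

**LEMMA 3.2.** *Let $A:C\to H$ be monotone and $\rho$-Lipschitz with $\rho<1$. Put $y(x)=P_C(x-Ax)$, $Tx=P_C(x-Ay(x))$ and*
$$G(x)=x-Tx+ATx-Ay(x).$$
*For every $x\in C$ we have $\|G(Tx)\|\le\|G(x)\|$, $\|Tx-y(Tx)\|\le\|G(x)\|$ and*
$$E(T^2x)\le\frac{181}{1-\rho^2}\big(\|G(x)\|^2-\|G(T^2x)\|^2\big). \tag{3.1}$$

*Proof.* Write $x_j=T^jx$ and $y_j=y(x_j)$. There are $m_j\in N_C(y_j)$ and $n_{j+1}\in N_C(x_{j+1})$ such that
$$p_j:=x_j-y_j=Ax_j+m_j,\qquad q_j:=x_j-x_{j+1}=Ay_j+n_{j+1}.$$
For $j\ge1$ put $g_j=G(x_{j-1})=Ax_j+n_j$. Since $x_j=P_C(x_j+n_j)$, we have $\|p_j\|\le\|g_j\|$.

The four numbers
$$\langle Ax_j-Ax_{j+1},q_j\rangle,\qquad\langle n_j,p_j\rangle,\qquad\langle m_j,q_j-p_j\rangle,\qquad-\langle n_{j+1},q_j\rangle$$
are nonnegative. Twice their sum equals
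$$\|g_j\|^2-\|g_{j+1}\|^2-\|g_j-p_j\|^2-\|p_j-q_j\|^2+\|g_{j+1}-q_j\|^2 .$$
Also $\|g_{j+1}-q_j\|=\|Ax_{j+1}-Ay_j\|\le\rho\|p_j-q_j\|$. Therefore
$$\|g_j-p_j\|^2+(1-\rho^2)\|p_j-q_j\|^2\le\|g_j\|^2-\|g_{j+1}\|^2 . \tag{3.2}$$
The first two assertions follow.

Let $\Delta=\|g_1\|^2-\|g_3\|^2$ and $h^2=36\Delta/(1-\rho^2)$. By (3.2), any two of the vectors $g_1,p_1,q_1,g_2,p_2,q_2,g_3$ are within distance $h$. Put
$$e=y_2-x_3=q_2-p_2,\qquad v=x_1-x_3=q_1+q_2,\qquad z=\tfrac12(x_1+y_2)\in C .$$
Then $\|e\|\le h$ and $2\|z-x_2\|=\|q_1-p_2\|\le h$. Monotonicity between $z$ and each of $x_3,x_1$ gives
$$0\le\langle Az-Ax_3,e+v\rangle+\langle Az-Ax_1,e-v\rangle .$$
Hence
$$E(x_2)\le\langle Ax_3-Ax_2,e\rangle+h^2\le\langle Ax_1,v-e\rangle-\langle Ax_3,v\rangle+\langle Ax_2,e\rangle+2h^2 .$$
Add the nonnegative numbers $\langle n_1,v-e\rangle$, $-\langle n_3,v\rangle$ and $\langle m_2,e\rangle$ to the right side. Since $\|v-g_1-g_3\|\le2h$, we get
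$$E(x_2)\le\langle g_1-g_3,v\rangle+\langle p_2-g_1,e\rangle+2h^2\le\Delta+5h^2 .$$
This implies (3.1). ∎

The second lemma attaches an unstable plane to an orbit whose points are sufficiently separated. We regard $\mathbb C$ as a real Hilbert space.

**LEMMA 3.3.** *For $0<\rho<1$ there are $c\in(0,1)$ and $Q>1$ with the following property. Let $B$ be a $(\rho/2)$-Lipschitz mapping of a Hilbert space $H_0$ into itself, with $B0=0$. Let $d$ be a metric on $H_0$ such that*
$$\langle Bz-Bz',z-z'\rangle\ge d(z,z')^2 .$$
*Given $z_0$, define $y_n=z_n-Bz_n$, $z_{n+1}=z_n-By_n$, $Z_0=\{z_0\}$ and $Z_n=\{y_{n-1},z_n\}$. For an integer $N\ge1$, put $\tau_n=1/(N+2-n)$ if $n\le N$ and $\tau_n=1$ if $n>N$. Suppose that, for some $\gamma>0$,*
$$d(z,z')\ge\gamma(\tau_m-\tau_n)\qquad(n<m,\ z\in Z_n,\ z'\in Z_m). \tag{3.3}$$
*Then there is a monotone $\rho$-Lipschitz mapping $A$ on $H_0\oplus\mathbb C$, with $A0=0$, for which (1.1) with $\lambda=1$ and no constraint has two orbits $(z_n,0)$ and $(z_n,w_n)$ satisfying*
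$$|w_0|=c\gamma Q^{-N},\qquad |w_N|=c\gamma,\qquad w_n=w_N\quad(n\ge N).$$

*Proof.* Put $\theta=\rho/4$. Let $\chi(s)=1$ for $s\le1$ and $\chi(s)=(1-\frac\theta2\log s)_+$ for $s>1$. Define $F(\tau,0)=0$ and, for $w\ne0$,
$$F(\tau,w)=\begin{cases}\theta^2w+i\theta\cos(\pi/\tau)\,\chi(|w|/\tau^2)\,w,&0<\tau\le2/3,\\[2pt] \theta^2\big(1-(3\tau-2)/|w|\big)_+w,&2/3\le\tau\le1 .\end{cases}$$
The formulas agree at $\tau=2/3$.

In the first region, $\partial_wF$ is the sum of $\theta^2I$, a skew operator of norm at most $\theta$, and an operator of norm at most $\theta^2/2$. There $\partial_\tau F$ is bounded, because the rotation term vanishes unless $|w|\le e^{2/\theta}\tau^2$.

In the second region, $F=0$ for $|w|\le3\tau-2$. For larger $|w|$, the operator $\partial_wF$ is symmetric, with radial eigenvalue $\theta^2$ and tangential eigenvalue in $[0,\theta^2]$, and $\partial_\tau F=-3\theta^2w/|w|$ is radial.

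In both regions, completing the square gives $\langle\partial_wF\,u+s\,\partial_\tau F,u\rangle\ge-Ks^2$ almost everywhere, with $K\ge1$ depending only on $\rho$. Thus $(\tau,w)\mapsto(K\tau,F(\tau,w))$ is monotone. Enlarging $K$ if necessary, we obtain
$$\begin{aligned}\langle F(\tau,w)-F(\tau',w'),w-w'\rangle&\ge-K|\tau-\tau'|^2,\\ |F(\tau,w)-F(\tau',w')|&\le\tfrac\rho2|w-w'|+K|\tau-\tau'| .\end{aligned} \tag{3.4}$$

By (3.3), Lipschitz extension and truncation, there is a function $\tau:H_0\to[\tau_0,1]$ that equals $\tau_n$ on $Z_n$ and satisfies
$$\gamma|\tau(z)-\tau(z')|\le d(z,z')\le\|z-z'\| .$$
Put $\varepsilon=\gamma\rho/(2K)$ and
$$A(z,w)=\big(Bz,\ \varepsilon F(\tau(z),w/\varepsilon)\big).$$
By (3.4), $A$ is monotone and $\rho$-Lipschitz. Clearly $(z_n,0)$ is an orbit.

For $n\le N$ and $|w|\le\tau_n^2$ we have $F(\tau_n,w)=a_nw$, where $a_n=\theta^2+i\theta(-1)^{N-n}$. As long as the iterates and predictors, divided by $\varepsilon$, stay in these discs, step $n<N$ multiplies the second coordinate by
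$$1-\overline{a_n}(1-a_n)=1+\theta^4\pm i\theta .$$
Let $Q>1$ be the modulus of this number. Choose $c_0>0$ with $2c_0Q^{-j}\le(j+2)^{-2}$ for all $j\ge0$, and take $w_0=\varepsilon c_0Q^{-N}$. Since $|1-a_n|\le2$, induction shows that the discs are not left, so $|w_N|=\varepsilon c_0$.

For $n\ge N$ the predictor has $\tau=1$ and second coordinate of modulus at most $\varepsilon$. There $F$ vanishes, so $w_{n+1}=w_n$. ∎

**THEOREM 3.2.** *Consider Korpelevich's method (1.1), and put $\rho=\lambda k\in(0,1)$. There are $c,K>0$, depending only on $\rho$, such that the following hold for $0<\delta\le R/2$.*

*(i) For all $H$, $C$ and $A$, if $x_0$ is within distance $R$ of a point of $VI(C,A)$, then every $\delta$-perturbation of its orbit satisfies*
$$\sup_n\|x_n-x_n'\|\le\frac{KR}{\sqrt{\log(R/\delta)}} .$$

*(ii) For $C=H=\ell^2$ there are a monotone $k$-Lipschitz $A$ with $A0=0$, and points $x_0,x_0'$ with $\|x_0\|=R$ and $\|x_0-x_0'\|\le\delta$, whose orbits converge in norm to limits $u,u'$ with*
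$$\|u-u'\|\ge\frac{cR}{\sqrt{\log(R/\delta)}} .$$

*Proof.* By scaling, take $R=\lambda=1$. The proof has five steps. Constants $c,K$ depend only on $\rho$ and may change from line to line.

*Step 1. Every $\delta$-perturbation satisfies, for every $N$,*
$$\sum_{n\ge N+2}E(x_n')\le K\big(\|G(x_N')\|+\delta\big)^2 . \tag{3.5}$$

The mappings $y$, $T$ and $G$ have Lipschitz constants at most $2$, $3$ and $9$. By Lemma 3.2, the numbers $\gamma_n=\|G(x_n')\|$ satisfy $\gamma_{n+1}\le\gamma_n+9\delta_n$. Thus $\gamma_n\le\bar\gamma:=\gamma_N+9\delta$ for $n\ge N$.

Let $\varepsilon_n=\|x_{n+2}'-T^2x_n'\|\le3\delta_n+\delta_{n+1}$. The two vectors whose inner product defines $E$ are $3$- and $5$-Lipschitz functions of $x$. At $T^2x_n'$ both have norm at most $\bar\gamma$, by Lemma 3.2. Hence (3.1) gives, for $n\ge N$,
$$E(x_{n+2}')\le\frac{181}{1-\rho^2}\big(\gamma_n^2-\gamma_{n+2}^2+18\bar\gamma\varepsilon_n\big)+8\bar\gamma\varepsilon_n+15\varepsilon_n^2 .$$
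Summing and using $\sum\varepsilon_n\le4\delta$ proves (3.5).

*Step 2. Statement (i) holds.*

Let $L=\lceil\frac12\log(1/\delta)\rceil$. Since $\|G(x)\|^2\le9D(x)$, inequality (2.3) provides an index $N<L$ with
$$\|G(x_N)\|^2+\|G(x_N')\|^2\le K/L .$$
Up to index $N+2$, the two sequences differ by at most $3^{L+1}\delta$. From there on, apply Lemma 3.1(ii), Lemma 2.1(i), and (3.5) for both sequences. This gives
$$\sup_n\|x_n-x_n'\|\le3^{L+1}\delta+K(\delta+L^{-1/2}).$$
As $3^L\delta\le3\delta^{0.45}$, statement (i) follows.

*Step 3. Construction of a slowly rotating orbit.*

Let $\nu$ be a large integer and $r=1/\nu$. Let $H_0$ be the complex space $L^2([-1,1],d\omega/2)$, regarded as a real Hilbert space. Put $\zeta(\omega)=\exp(-r^2+ir\omega)$, and let $M(\omega)$ be the root near zero of $1-M+M^2=\zeta$. Then
$$M(\omega)=-ir\omega+r^2(1-\omega^2/2)+O(r^3).$$
For small $r$ we therefore have $\operatorname{Re}M\ge r^2/4$ and $|M|\le2r$.

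Let $v(\omega)=e^{i(\nu+1)\omega}$, $\xi(z)=\langle z,v\rangle$ and $\xi_*=e^{-1}\sin1$. For a small $\kappa\in(0,\rho/4]$, define a continuous function $h$ by $h=0$ on $(-\infty,1/5]$ and
$$h'(s)=\kappa\big(1+|s-\xi_*|/r\big)^{-2}\qquad(s>1/5).$$
Then $0\le h\le2\kappa r$. Assume $r\le\kappa/2$, and put
$$Bz=Mz+h(\xi(z))\,v .$$
This mapping is $(\rho/2)$-Lipschitz, and $B0=0$. Let $\Theta$ be a primitive of $\sqrt{h'}$. By the Cauchy–Schwarz inequality, $B$ satisfies the monotonicity hypothesis of Lemma 3.3 with
$$d(z,z')^2=\tfrac14r^2\|z-z'\|^2+\big(\Theta(\xi(z))-\Theta(\xi(z'))\big)^2 .$$

Take $z_0\equiv1$. We compare $z_n$ with $\zeta^n$. Write $n=\nu^2+\nu x$ and $\operatorname{sinc}x=(\sin x)/x$. Then
$$\xi(\zeta^n)=e^{-1-rx}\operatorname{sinc}(1-x). \tag{3.6}$$
In particular, $|\xi(\zeta^n)|\le1/10$ outside the set $I_0$ of the at most $20\nu$ indices with $|1-x|<10$.

In the rest of this step, the constants implied by $O(\cdot)$ are absolute. By (2.2), $\|z_n\|\le1$, and so $\|y_n-z_n\|\le3r$. Moreover,
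$$z_{n+1}=\zeta z_n+h(\xi(z_n))Mv-h(\xi(y_n))v .$$
The last two terms have total norm at most $3\kappa r$. For small $\kappa$, induction shows that $\|z_n-\zeta^n\|\le60\kappa$ for all $n$, and that those two terms vanish for $n\notin I_0$. Indeed, for such $n$ both $\xi(z_n)$ and $\xi(y_n)$ are at most $1/10+60\kappa+3r<1/5$. In particular, $z_n\to0$ in norm.

Since $|\zeta-1|\le2r$, the increments of $z_n-\zeta^n$ are $O(\kappa r)$. Also $\|y_n-z_{n+1}\|=\|By_n-Bz_n\|\le6\kappa r$. Hence, for $n<m$, $z\in Z_n$ and $z'\in Z_m$,
$$\|(z'-z)-(\zeta^m-\zeta^n)\|=O\big(\kappa\min\{1,(m-n)r\}\big). \tag{3.7}$$

*Step 4. Condition (3.3) holds with $\gamma=cr$ and some $N\ge\nu^2/2$.*

Let $n<m$, $z\in Z_n$ and $z'\in Z_m$. The cosine of the angle between $\zeta^n$ and $\zeta^m$ is $\operatorname{sinc}((m-n)r)$, and $\|\zeta^n\|\ge e^{-2}$ for $n\le2\nu^2$. On $|x|\le1/2$, for small $r$, the right side of (3.6) exceeds $0.24$ and its derivative lies between two positive absolute constants.

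By (3.7), we may therefore fix $\kappa$ so small that, for all large $\nu$,
$$\|z'-z\|\ge c\min\{1,(m-n)r\}\qquad(n\le2\nu^2), \tag{3.8}$$
$$c(m-n)r\le\xi(z')-\xi(z)\le K(m-n)r,\quad \xi(z)>\tfrac15\qquad(|n-\nu^2|,\,|m-\nu^2|\le\tfrac\nu2). \tag{3.9}$$
The constants here are absolute. Since $|\xi(z_{\nu^2})-\xi_*|\le60\kappa$, for small $\kappa$ there is also an index $N$ with $|N-\nu^2|\le\nu/4$ and $|\xi(z_N)-\xi_*|\le Kr$.

It suffices to verify (3.3) for $n\le N$. There are three cases.

- If $m-n\ge\nu/8$, then $d(z,z')\ge cr$ by (3.8).
- If $m-n<\nu/8$ and $n<N-\nu/4$, then $\tau_m\le8r$, while $d(z,z')\ge cr^2$ by (3.8).
- Otherwise, (3.9) applies to all indices from $n$ to $m$. Join $z$ to $z'$ by a chain with one point in each $Z_j$. The function $\Theta\circ\xi$ increases along this chain. For $j\le N$, the link from $Z_j$ to $Z_{j+1}$ increases $\xi$ by at least $cr$, within distance $K(N+2-j)r$ of $\xi_*$. It therefore increases $\Theta\circ\xi$ by at least $cr/(N+2-j)\ge cr(\tau_{j+1}-\tau_j)$. Now sum over the links.

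*Step 5. Statement (ii) holds.*

Choose the least sufficiently large $\nu$ with $Q^{-\nu^2/2}\le\delta$. Then $\nu\le K\sqrt{\log(1/\delta)}$. Lemma 3.3 gives two orbits in $H_0\oplus\mathbb C\cong\ell^2$ that start within distance $\delta$. They converge to $(0,0)$ and $(0,w_N)$, where $|w_N|\ge c/\nu$. ∎

**REMARK 3.1.** No Hölder estimate is common to all problems even in $\mathbb R^3$. In Lemma 3.3 take $H_0=\mathbb R$, $Bz=z/N$, $z_0=1$ and $d(z,z')=|z-z'|/\sqrt N$. For large $N$ and $n\le N$, the set $Z_n$ is at Euclidean distance at least $c/N$ from all later $Z_m$. So (3.3) holds with $\gamma=cN^{-3/2}$, and the limits differ by at least $c(\log(1/\delta))^{-3/2}$.

Adding the mapping $S$ destroys the modulus of Theorem 3.2, even when $S$ is a linear projection.

**THEOREM 3.3.** *Let $\bar\mu=\sup\mu_n$ and $\rho=bk$.*

*(i) Suppose that $C=H$ or that $\mu_n\equiv1$. If $x_0$ is within distance $R$ of a point of $\Gamma$, then every $\delta$-perturbation of its orbit satisfies*
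$$\sup_n\|x_n-x_n'\|\le\delta+\frac{2\bar\mu\rho\,(R+\delta)}{\sqrt{1-\rho}} .$$

*(ii) Suppose that $\inf\mu_n>0$, and put $\ell=\min\{a/b,\ \inf\mu_n/\bar\mu\}$. Let $C=H=\mathbb R^4$, and let $S$ be the orthogonal projection onto the plane of the first and fourth coordinates. There is $c>0$, depending only on $\ell$, with the following property. For every $\delta>0$ there are a monotone $k$-Lipschitz $C^\infty$ mapping $A$ with $A0=0$, and points $x_0,x_0'$ with $\|x_0\|=1$ and $\|x_0-x_0'\|\le\delta$, whose orbits converge to points $u,u'\in\Gamma$ with*
$$\|u-u'\|\ge c\,\bar\mu\rho .$$

For constant $\lambda_n$ and $\mu_n$ we may take $\ell=1$, so the two bounds have the same order when $\rho\le1/2$ and $\delta\to0$. The idea of (ii) is to make a slow coordinate of the iteration grow at least like a solution of $\dot w=cw^{3/4}$. The growth time of this equation stays bounded as the initial value decreases to zero.

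*Proof.* We proceed in five steps.

*Step 1. Statement (i) holds.*

By Lemma 3.1(ii) or (iii),
$$\|T_nx_n-T_nx_n'\|^2\le\|x_n-x_n'\|^2+2\mu_n^2\rho^2\beta_n\big(D_n(x_n)+D_n(x_n')\big).$$
Apply (2.3) and Lemma 2.1(i).

*Step 2. Construction of the mapping.*

Rescale so that $b=1$. Then $\lambda_n\in[\ell,1]$ and $k=\rho$. Fix a smooth convex function $h$ with $h=0$ on $(-\infty,0]$, $h''>0$ on $(0,1)$ and $h'=1$ on $[1,\infty)$. Write points of $\mathbb R^4$ as $X=(s,p,q,w)$. For an integer $J\ge1$ define
$$\varphi(q,w)=\sum_{j=1}^J32^{-j}h(16^jw-4^jq),\qquad \Phi(X)=h\big(\varphi(q,w)+12s-9-12p/\ell\big).$$
Both functions are convex and have bounded first and second derivatives. Independently of $J$,
$$0\le\varphi\le|q|+|w|,\qquad 0\le-\partial_q\varphi\le\tfrac17,\qquad 0\le\partial_q^2\varphi\le\sup h'' .$$
So the $(p,q)$-block of the Hessian of $\Phi$ is bounded in terms of $\ell$ alone.

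In the variables $V=(s,q,w)$, consider the field
$$\Psi_0(V)=(wq+2s,\ sw+2q,\ -sq).$$
The symmetric part of its Jacobian has eigenvalues $2\pm w$ and $0$. Thus $\Psi_0$ is monotone on the ball $|V|\le2$. Multiply $\Psi_0$ by a smooth radial cutoff equal to $1$ for $|V|\le1.9$ and to $0$ for $|V|\ge2$. Then add a large multiple of $\nabla h(|V|-1.8)$, whose Jacobian is positive definite on the intervening annulus. We obtain a smooth, monotone, Lipschitz field $\Psi$ that agrees with $\Psi_0$ on $[-1,1]^3$. Regard $\Psi$ as a field on $\mathbb R^4$ with zero $p$-component.

Put
$$\bar A(X)=(p,-s,0,0)+\theta\big(\nabla\Phi(X)+\bar\mu\Psi(X)\big).$$
Here $\theta=c_0\rho$, where $c_0>0$ depends only on $\ell$ and is so small that $\theta\le\ell/24$ and the $(p,q)$-block of $\bar A'$ has norm at most $\rho/2$. For $r>0$ set
$$W=\theta\bar\mu,\qquad L=\operatorname{diag}(1,1/r,1/r,1/W),\qquad Ax=r^2L\bar A(Lx).$$
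The mapping $A$ is smooth and monotone. Its Jacobian is $(rL)\bar A'(rL)$, and $rL\to\operatorname{diag}(0,1,1,0)$ as $r\to0$. Hence, for fixed $J$, it is $\rho$-Lipschitz when $r$ is small. It vanishes on the segment
$$\{(0,0,0,Ww):|w|\le1\},$$
which therefore lies in $\Gamma$.

*Step 3. Description of one iteration.*

Fix $\eta\in(0,1/2)$. We use the coordinates $X=Lx$. Constants implied by $O(\cdot)$ may depend on $J$, $\eta$ and the parameters, but not on $r$, $n$ or $X$.

Let $X=(s,0,0,w)$ with $\eta\le s\le1$ and $0\le w\le1$. Put
$$\psi=-\partial_q\Phi(X)\in[0,\tfrac17],\qquad \pi_0=-\theta\,\partial_p\Phi(X)\in[0,\tfrac12].$$
Both vanish if $s\le1/2$. We show that the next iterate is $(s-\Delta,0,0,w^+)$, where, for small $r$,
$$\tfrac12\ell^2\eta\,\beta_nr^2\le\Delta\le9r^2,\qquad w^+-w=\Delta\big(v_1\psi-v_2w+O(r)\big), \tag{3.10}$$
with $\ell^2/32\le v_1\le1$ and $0\le v_2\le3$.

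Write $\lambda=\lambda_n$, $\mu=\mu_n$ and $P=\operatorname{diag}(r^2,1,1,r^2/W^2)$. The two stages $Y=Ly$ and $U=Lt$ solve
$$Y=X-\lambda P\big(\mu\bar AX+(1-\mu)\bar AY\big),\qquad U=X-\lambda P\big(\bar AY+(1-\mu)\bar AU\big). \tag{3.11}$$
Let $g=1+2\lambda\theta\bar\mu(1-\mu)\in[1,2]$, and define
$$\begin{aligned}p_1&=\lambda(s+\mu\pi_0),& q_1&=\lambda\theta(\mu\psi-\bar\mu sw)/g,\\ p_2&=\lambda(2-\mu)s,& q_2&=-\lambda\theta\bar\mu\big((2-\mu)sw+2q_1\big)/g .\end{aligned}$$
We have $p_i\ge\ell s$ and $|q_i|\le1$. Thus $\nabla\Phi=0$ and $\Psi=\Psi_0$ at both points $\tilde Y=(s,p_1,q_1,w)$ and $\tilde U=(s,p_2,q_2,w)$.

These points satisfy the second and third components of (3.11) exactly. In the original coordinates, they satisfy the remaining components up to $O(r^2)$. The stage equations are contractions in the original norm, so the true stages differ from these points by $O(r^2)$ in that norm. Consequently $Y=\tilde Y+O(r)$ and $U=\tilde U+O(r)$.

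A direct calculation gives
$$q_*:=q_1+(1-\mu)q_2=\lambda\theta(u_1\mu\psi-u_2\bar\mu sw),$$
where $u_1=g^{-2}\in[\frac14,1]$ and $u_2=g^{-2}+(1-\mu)(2-\mu)/g\in[0,3]$. In particular, $|q_*|\le s$. The first and fourth components of the equation for $U$ now yield
$$\Delta=\beta_nr^2\big(\lambda m+O(r)\big),\qquad w^+-w=\beta_nr^2\Big(\lambda^2s\big(u_1\tfrac{\mu}{\bar\mu}\psi-u_2sw\big)+O(r)\Big),$$
where
$$m=p_1+(1-\mu)p_2+\theta\bar\mu\big(wq_*+2(2-\mu)s\big)\in[\lambda s,8s].$$
The projection $S$ removes the other two components. Since $\lambda s/m\in[\ell/8,1]$, we obtain (3.10).

*Step 4. An arbitrarily small positive $w$ grows to a fixed size.*

Set
$$c_1=\ell^2/1024,\qquad w_*=(c_1/100)^4,\qquad \eta=e^{-5}Ww_*/4 .$$
Given $\delta$, choose $J$ so that $w_0:=16^{-J}\le\min\{\delta,w_*\}$. Finally choose $r$ sufficiently small.

Start the iteration, at any index, from $X=(s,0,0,w_0)$ with $0.99\le s\le1$. Follow it until $s$ first falls below $\eta$. The decrements $\Delta$ sum to at most $1$. By (3.10), $w\le w_0+1/7+O(r)\le1$ throughout. The lower bounds below keep $w$ positive, so (3.10) remains applicable and the process stops after finitely many steps.

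Suppose $s\ge5/6$ and $w_0\le w\le1$. Then the outer derivative $h'$ in $\nabla\Phi(X)$ equals $1$. Using the least $j\ge1$ with $16^jw\ge1$, we get
$$\psi=\sum_{j=1}^J8^{-j}h'(16^jw)\ge\tfrac18w^{3/4}.$$
If also $w\le w_*$, then (3.10) gives $w^+-w\ge2c_1\Delta w^{3/4}$ and $w^+\le2w$. Hence
$$(w^+)^{1/4}-w^{1/4}\ge c_1\Delta/4 .$$
The steps with $s\ge5/6$ have $\sum\Delta\ge1/7$, and $c_1/28>w_*^{1/4}$. So $w$ exceeds $w_*$ by the end of these steps.

From the first time it does so, (3.10) gives $w^+\ge(1-4\Delta)w\ge e^{-5\Delta}w$ as long as $w\ge e^{-5}w_*$. Since $\sum\Delta\le1$, this last condition persists. At the stopping time we therefore have $0<s<\eta$ and $e^{-5}w_*\le w\le1$.

*Step 5. The limits are separated.*

Every orbit of this problem converges to a point of $\Gamma$. Indeed, (2.3) gives $x_n-y_n\to0$, and hence $Ax_n\to0$. The distance to $F(S)$ is multiplied by $1-\beta_n$ at each step. So all cluster points lie in $\Gamma$, and (2.2) gives convergence.

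Take $x_0=(1,0,0,0)$ and $x_0'=(1,0,0,Ww_0)$. By Step 4, the orbit of $x_0'$ comes within $\eta$ of a point of $\Gamma$ of norm at least $4\eta$. By (2.2), it stays there, so $\|u'\|\ge3\eta$.

The subspace $\{q=w=0\}$ is invariant under $A$ and $S$, and therefore contains the orbit of $x_0$. By (3.10), that orbit comes within $\eta$ of $0\in\Gamma$, so $\|u\|\le\eta$. Hence
$$\|u-u'\|\ge2\eta=\tfrac12e^{-5}w_*c_0\,\bar\mu\rho .\qquad∎$$

## 4. Applications

We first return to the viscosity method.

**THEOREM 4.1.** *Fix $\{\lambda_n\}$, $\{\mu_n\}$ and $\{\beta_n\}$ as in Theorem 1.1. Let $u(x,\alpha)$ be the weak limit of (1.2) with $x_0=x$ and an admissible sequence $\alpha=\{\alpha_n\}$.*

*(i) For each problem and each contraction $f$, the mapping $u$ is norm-continuous on the admissible pairs in $C\times\ell^1$.*

*(ii) There is $c>0$ with the following property. For every $\delta>0$ there are a problem in $\mathbb R^4$ with $0\in\Gamma$, a unit vector $x$, a constant mapping $f$ of norm $\sqrt2$ and an admissible $\alpha$ such that*
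$$\sum\alpha_n\le\delta,\qquad \|u(x,\alpha)-u(x,0)\|\ge c .$$

*Proof.* (i) Let $\kappa<1$ be the contraction constant of $f$, and let $z\in\Gamma$. As in [4], the inequality $\|t_n-z\|\le\|x_n-z\|$ gives
$$\|x_n-z\|\le\max\{\|x-z\|,\ \|f(z)-z\|/(1-\kappa)\} .$$
Thus $\|f(t_n)-x_n\|\le K$, uniformly over admissible $\alpha$ and starting points near $x$. The run with data $(x,\alpha)$ is a $K\sum\alpha_n$-perturbation of an orbit, so $\sum D_n(x_n)<\infty$.

Let $V_n$ be the mapping $x_n\mapsto x_{n+1}$ in (1.2). It is $\Lambda$-Lipschitz, and by convexity it satisfies the inequality of Lemma 3.1(i). The run with nearby data $(x',\alpha')$ satisfies
$$\|x_{n+1}'-V_nx_n'\|\le K|\alpha_n-\alpha_n'| .$$
The proof of Theorem 3.1 now applies with $V_n$ in place of $T_n$.

(ii) Use the problem of Theorem 3.3(ii), with $x=(1,0,0,0)$ and $f\equiv(1,0,0,1)$. Take $\alpha_0=Ww_0$ and $\alpha_n=0$ for $n\ge1$, which is admissible for large $J$. The viscosity adds $(0,0,0,Ww_0)$ to $x_1$. Steps 4 and 5 of that proof then apply from index $1$. ∎

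The examples so far depend on $\delta$. In infinite dimensions, single problems suffice.

**THEOREM 4.2.** *Let $C=H=\ell^2$, and let $u(x)$ denote the weak limit of the orbit of $x$.*

*(i) For each $\lambda\in(0,1/k)$ there is a monotone $k$-Lipschitz $A$ for which the limit mapping of (1.1) has, on the ball of radius $2$ about $0$, a modulus of continuity of exact order $(\log(1/\delta))^{-1/2}$ as $\delta\to0$.*

*(ii) For all parameters as in Theorem 1.1 with $\alpha_n\equiv0$, there is a problem, with $S$ an orthogonal projection, for which $u$ is continuous but not uniformly continuous on that ball.*

*Proof.* Take the orthogonal direct sum of the examples of Theorem 3.2(ii) with $R=1$, or of Theorem 3.3(ii), over $\delta=2^{-j}$, $j\ge1$. Each summand is $k$-Lipschitz and vanishes at $0$. So the sum is monotone and $k$-Lipschitz, and an orbit that starts in one summand stays there. This gives the lower bounds. The remaining assertions follow from Theorems 3.2(i) and 3.1. ∎

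Finally, we give conditions that restore uniform stability.

**THEOREM 4.3.** *Consider problems with $C=H$, and orbits that start within distance $R>0$ of a point of $\Gamma$.*

*(i) Suppose that $\{\mu_n\}\subset(0,1]$ converges. The supremum of $\|x_n-x_n'\|$ over all such problems, orbits, $\delta$-perturbations and indices tends to zero with $\delta$ if and only if $\mu_n\to0$.*

*(ii) If $\sum\mu_n^2<\infty$, then*
$$\sup_n\|x_n-x_n'\|\le\delta\exp\Big(\frac{2\sum\mu_n^2}{1-\rho}\Big).$$

*(iii) If $A$ has an $M$-Lipschitz derivative, then*
$$\sup_n\|x_n-x_n'\|\le\delta\exp\Big(\frac{b^2M^2R^2}{2(1-\rho)^2}\Big).$$

*Proof.* Necessity in (i) follows from Theorem 3.3(ii) and scaling. For sufficiency, apply Step 1 of that theorem from index $N$ onward. This gives the bound
$$2\Lambda^N\delta+\frac{2\rho(R+\delta)}{\sqrt{1-\rho}}\,\sup_{n\ge N}\mu_n ,$$
which does not depend on the problem.

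For (ii) and (iii), use the single-step notation with $p=x-y$ and $p'=x'-y'$. Inserting $A(x'-p)$ gives
$$\|(Ax-Ay)-(Ax'-Ay')\|\le\rho\|p-p'\|+\omega\|x-x'\| .$$
Here $\omega=2$ is always allowed, and $\omega=bM\|p\|$ is allowed in case (iii). Substitute this in Lemma 3.1(iii) and maximize over $\|p-p'\|$. We obtain
$$\|T_nx_n-T_nx_n'\|^2\le\Big(1+\frac{\beta_n\mu_n^2\omega_n^2}{1-\rho}\Big)\|x_n-x_n'\|^2 .$$
Iterating this estimate, and using (2.3) for the exact orbit in case (iii), completes the proof. ∎

**REMARK 4.1.** Two questions are not settled here. One is the exact modulus for (1.1) in a fixed dimension $m\ge3$, which lies between the orders $(\log(1/\delta))^{-3/2}$ and $(\log(1/\delta))^{-1/2}$. The other is whether Theorem 3.2(i) remains true for $S=I$ with averaging weights $\beta_n<1$.
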